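# Robustness of Minimum Distance Estimators Via Exponential Tilting

Claude

*Autonomous unpublished manuscript*

**Summary.** Millar (1981) showed that, in a differentiable and identifiable parametric family, Cramér-von Mises minimum distance estimators are asymptotically minimax over shrinking $L^2(H)$ neighborhoods. A short, self-contained proof is given here. The lower bound comes from completing a square in an exponential family, and its attainment from the central limit theorem in $R^d$. No asymptotic minimax theorem, contiguity, or weak convergence in function space is used. For finite $H$, the bound is proved for every nondecreasing loss, and is attained if the loss grows subexponentially in the squared distance. Millar's extension to sigma finite $H$, with his integrability conditions and bounded loss, is included. Two corrections to the printed statement are shown to be necessary: one to the growth condition, and one to the constant when no contamination leaves the tangent space.

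## 1. Introduction

Suppose a family of distribution functions $\{F_\theta\}$ is fitted to a sample by choosing the member $\pi_0\hat F_n$ nearest in $L^2(H)$ to the empirical cdf $\hat F_n$. Millar, 1981, proved that this procedure is robust in a decision theoretic sense. He bounded from below the limiting maximum risk of any estimator when the data come from an arbitrary cdf near the model, and showed that $\pi_0\hat F_n$ achieves the bound. The purpose of this paper is to prove both assertions by elementary means.

Millar's argument passes to an infinite dimensional Gaussian experiment and invokes the asymptotic minimax theorem of Hájek, 1972, and Le Cam, 1972. It takes the value of the limit problem from the abstract Wiener space theory of Millar, 1979. Attainment rests on a central limit theorem for triangular arrays in Hilbert space and on the Kiefer-Wolfowitz inequality. Later accounts (Millar, 1984; Rieder, 1994) also depend on an asymptotic minimax theorem.

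The shortest route previously available, to my knowledge, is to linearize $\pi_0$ and quote the minimax theorem for differentiable functionals (van der Vaart, 1998, Theorem 25.21). The work then lies in the quoted theorem. Its usual proofs start from a likelihood expansion with a random remainder and use contiguity. They go on either to represent limits of estimators in a Gaussian experiment, or to approximate likelihoods or posteriors in $L^1$ (Ibragimov and Has'minskii, 1981; Le Cam and Yang, 2000; Duchi, 2021). The van Trees inequality gives elementary proofs (Gill and Levit, 1995; Gassiat and Stoltz, 2024), but these concern quadratic loss and do not yield Millar's theorem.

Three observations allow this machinery to be dropped. First, for finite $H$ the influence function is bounded, so $F_0$ can be tilted exponentially along it. The resulting likelihood ratio has exactly the Gaussian form, up to a *nonrandom* factor tending to 1. Second, the Gaussian Bayes inequality holds for every observation and every decision, so it can be applied directly to the data at stage $n$. After one truncation, Fatou's lemma needs limits only at each fixed value of the local parameter. No limit of estimators or posteriors is taken, and no tightness of the estimators is required. Third, contamination can be simulated: by independent randomization in the lower bound, and by a quantile coupling in the upper bound. The central limit theorem is therefore needed only under the single distribution $F_0$.

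The ingredients are classical. Least favorable finite dimensional submodels go back to Stein, 1956, and Koshevnik and Levit, 1976; exponential tilts play this role in Efron, 1981. Averaging over a prior and applying the inequality of Anderson, 1955, is the method of Hájek and Le Cam. Gaussian priors and truncation of the central statistic are found in Le Cam and Yang, 2000, the closest antecedent of Step (ii) below. The linearization in Step (i) is the standard one (Pollard, 1980; Millar, 1981, 1984), and the quantile coupling is standard too. The contribution here is an arrangement that makes the general theory unnecessary. Beyond basic integration and convergence in law, only the i.i.d. central limit theorem in $R^d$ and Hoeffding's binomial tail bound are quoted.

Section 2 states the theorems. Section 3 gives the two examples that force corrections to their printed form. Section 4 contains the proofs, including the penalty term that Millar's proof sets to zero. Section 5 treats sigma finite $H$.

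## 2. Statement of Main Results

Let $\Theta$ be an open subset of $R^d$ containing $0$, and let $F_\theta$, $\theta\in\Theta$, be cdf's on the line. A cdf and its measure are denoted by the same letter. Let $H$ be a finite measure on the line, of total mass $m$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(H)$. The hypotheses are Millar's:

(2.1) Differentiability: $\|F_\theta-F_0-\theta\cdot\xi\|=o(|\theta|)$ as $\theta\to0$, for some $\xi\in L^2(H)^d$.

(2.2) Identifiability: $\|F_{\theta_n}-F_0\|\to0$ implies $\theta_n\to0$.

(2.3) The subspace $\Sigma=\{\theta\cdot\xi:\theta\in R^d\}$ of $L^2(H)$ has dimension $d$.

He also assumes a dominated family and a technical condition on $\Sigma$ (his (4.4)). Neither is needed here.

Let $\pi$ be the orthogonal projection onto $\Sigma$. For a cdf $G$, let $\pi_0G$ be a member of $\{F_\theta\}$ nearest to $G$. Since there may be none, at stage $n$ any member whose distance is within $1/n$ of the infimum is allowed. The choice is understood to make $\pi_0\hat F_n$ measurable.

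At stage $n$, let $N(c)$ be the set of functions $q$ such that $\|q\|\le c$ and $G_{nq}=F_0+n^{-1/2}q$ is a cdf. The data have law $G^n_{nq}$. An estimator $T$, possibly randomized, selects a member of $\{F_\theta\}$. Its loss is

$$L_n(G,T)=l\big[\,n\|\pi_0G-T\|^2+(n\|G-\pi_0G\|^2)\wedge a\,\big],$$

where $0\le a<\infty$ and $l:[0,\infty)\to[0,\infty)$ is nondecreasing. The second term in the brackets will be called the penalty.

Put $a^*=a$, except that $a^*=0$ if $\Sigma=L^2(H)$. The exception occurs only when $H$ is carried by $d$ points. With $W$ the Brownian bridge, set

$$Z=\pi(W\circ F_0),\qquad \rho=E\,l(\|Z\|^2+a^*).$$

(2.4) **Theorem.** *Assume* (2.1)–(2.3). *For every sequence* $c_n\to\infty$,

$$\liminf_n\ \inf_T\ \sup_{q\in N(c_n)}\int L_n(G_{nq},T)\,dG^n_{nq}\ \ge\ \rho .$$

(2.5) *Definition* (Millar). A sequence of estimators is $H$-robust if its maximum risk over $N(c_n)$ tends to $\rho$.

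Attainment of the bound requires a growth condition:

(2.6) $\quad y^{-2}\log^+ l(y^2)\to0$ as $y\to\infty$.

(2.7) **Theorem.** *Assume* (2.1)–(2.3) *and* (2.6). *There are* $c_n\uparrow\infty$, *not depending on* $l$ *or* $a$, *such that*

$$\lim_n\ \sup_{q\in N(c_n)}\int L_n(G_{nq},\pi_0\hat F_n)\,dG^n_{nq}=\rho .$$

*In addition,* $n^{1/2}\|\pi_0\hat F_n-F_0-\pi(\hat F_n-F_0)\|\to0$ *in* $G^n_{nq}$*-probability, uniformly over* $q\in N(c_n)$.

Thus $\pi_0\hat F_n$ is $H$-robust. The numbering follows Millar's paper. His printed statements have $a$ for $a^*$, and $l(y)$ for $l(y^2)$ in (2.6). The next section shows that each of these readings is false.

## 3. Examples

In both examples $H$ is the unit mass at $0$, and $\{F_\theta\}$ is a normal location family with $F_0(0)=0.1$. Millar's hypotheses on the model all hold. Here $\Sigma=L^2(H)=R$, the variable $Z$ is $N(0,0.09)$, and $(\pi_0G)(0)$ is within $1/n$ of $G(0)$ for every $G$.

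**(3A) The Constant.** Take $l(y)=y$, $a=1$ and $c_n=n^{1/4}$. The penalty is at most $1/n$. Hence the risk of $\pi_0\hat F_n$ at $G$ is $G(0)(1-G(0))+o(1)$, which tends to $0.09$ uniformly over $N(c_n)$. The printed lower bound would be $1.09$.

**(3B) The Growth Condition.** Take $a=0$ and $l(y)=e^{4y}$. Then $y^{-2}\log l(y)\to0$, and $\rho=(1-0.72)^{-1/2}$ is finite. Under $F_0$, the event $\hat F_n(0)=1-1/n$ has probability at least $10^{-n}$, and on it the loss of $\pi_0\hat F_n$ is $\exp(3.24\,n+O(1))$. Since $3.24>\log10$, the risk tends to infinity. Rescaling $H$ gives the same failure for $l(y)=e^{\beta y}$ with any $\beta>0$.

## 4. Proofs

The first step replaces $\pi_0$ by $\pi$. The other two prove the theorems.

**Step (i). Linearization.** Write $\pi_nq=n^{1/2}(\pi_0G_{nq}-F_0)$, so that

$$L_n(G_{nq},T)=l\big[\,\|\pi_nq-n^{1/2}(T-F_0)\|^2+\|q-\pi_nq\|^2\wedge a\,\big].$$

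(4.1) **Proposition.** *Always* $\|\pi_nq\|\le2\|q\|+1$. *There are* $r_n\uparrow\infty$, *with* $r_n\le n^{1/4}$, *such that*

$$\delta_n:=\sup_{q\in N(2r_n)}\|\pi_nq-\pi q\|\to0 .$$

*Proof.* By the definition of $\pi_0$, for every $\theta\in\Theta$,

$$\|q-\pi_nq\|\le\|q-n^{1/2}(F_\theta-F_0)\|+n^{-1/2}.\tag{4.2}$$

Taking $\theta=0$ gives the first claim.

Now let $q_n\in N(c)$ with $c$ fixed, and write $\pi_nq_n=n^{1/2}(F_{\theta_n}-F_0)$. This sequence is bounded, so $\theta_n\to0$ by (2.2). By (2.1) and (2.3), $n^{1/2}\theta_n$ is bounded and $\pi_nq_n=v_n+o(1)$ with $v_n\in\Sigma$. Apply (4.2) with the $\theta$ for which $n^{1/2}\theta\cdot\xi=\pi q_n$. This gives $\|q_n-v_n\|\le\|q_n-\pi q_n\|+o(1)$, and so

$$\|v_n-\pi q_n\|^2=\|q_n-v_n\|^2-\|q_n-\pi q_n\|^2\to0 .$$

Thus $\sup_{N(c)}\|\pi_nq-\pi q\|\to0$ for each fixed $c$. The same then holds with $c=2r_n$ if $r_n$ increases slowly enough. Q.E.D.

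Define the influence function $\psi(x)=\pi(1_{[x,\infty)}-F_0)$. It is bounded and takes values in the Euclidean space $\Sigma$. By Fubini's theorem, every cdf $G$ satisfies

$$\int\psi\,dG=\pi(G-F_0).\tag{4.3}$$

If $X$ has cdf $F_0$, the centered processes $1_{[X,\infty)}-F_0$ and $W\circ F_0$ have the same covariance. So $\psi(X)$ has mean zero and the same covariance operator $V$ as $Z$. For a sample from $F_0$, the central limit theorem gives

$$S_n:=n^{-1/2}\sum_{i\le n}\psi(X_i)\Rightarrow Z.\tag{4.4}$$

When $l$ is discontinuous, we also use the fact that $\|Z\|$ has no atoms, so that $l$ is a.s. continuous at $\|Z\|^2+a^*$. This is proved in (4.9).

**Step (ii). Proof of (2.4).** We may assume $l$ bounded and continuous. Indeed, the functions $l_j(y)=j\int_{y-1/j}^y(l(x^+)\wedge j)\,dx$ are bounded, continuous and nondecreasing. They lie below $l$ and converge to it at its continuity points, so Fatou's lemma gives the general case.

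Put $w(y)=l(\|y\|^2+a^*)$ for $y\in\Sigma$. Let $R$ be the left side of (2.4). Choose estimators $T_n$ and a subsequence along which their maximum risks tend to $R$. Limits in $n$ are taken along this subsequence.

*The tilted family.* For $t\in\Sigma$, let $Q_{nt}$ have density proportional to $\exp(n^{-1/2}\langle t,\psi\rangle)$ with respect to $F_0$. Since $\psi$ is bounded and centered, the normalizing integral is $1+\langle t,Vt\rangle/(2n)+O(n^{-3/2})$. Hence, for fixed $t$,

$$\frac{dQ_{nt}}{dF_0}=1+n^{-1/2}\langle t,\psi\rangle+O(n^{-1}),\qquad \frac{dQ^n_{nt}}{dF_0^n}=(1+o(1))\,p_t(S_n),\tag{4.5}$$

where $p_t(z)=\exp(\langle t,z\rangle-\tfrac12\langle t,Vt\rangle)$. The $O$ term is uniform on the line, and the $o$ term is nonrandom. In particular, $u_{nt}=n^{1/2}(Q_{nt}-F_0)$ is bounded in $L^2(H)$, and $\pi u_{nt}\to Vt$ by (4.3).

*The penalty.* If $\Sigma\ne L^2(H)$, choose a cdf $K$ with $\kappa=K-F_0\notin\Sigma$. Some point mass will do, because the indicators of intervals $[x,x')$ span a dense subspace of $L^2(H)$. If $\Sigma=L^2(H)$, take $K=F_0$ and $\kappa=0$.

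Put $b_n=(c_n\wedge r_n)^{1/2}$ and $\eta_n=n^{-1/2}b_n$. The mixture $(1-\eta_n)Q_{nt}+\eta_nK$ is $G_{nq}$ with

$$q=q_{nt}=(1-\eta_n)u_{nt}+b_n\kappa .$$

For fixed $t$ this has norm $O(b_n)$, so it lies in $N(c_n\wedge r_n)$ for large $n$. By (4.1),

$$\pi_nq_{nt}=Vt+b_n\pi\kappa+o(1),\qquad \|q_{nt}-\pi_nq_{nt}\|=b_n\|\kappa-\pi\kappa\|+O(1).$$

The penalty is therefore eventually at least $a^*$.

Given $X_1,\dots,X_n$, replace each observation independently, with probability $\eta_n$, by a draw from $K$. This operation does not involve $t$, and it turns a sample from $Q_{nt}$ into a sample from the mixture. Apply $T_n$ to the altered sample and put

$$U_n=n^{1/2}\pi(T_n-F_0)-b_n\pi\kappa .$$

The map $\pi$ is a contraction, and $x\mapsto l(x^2+a^*)$ is nondecreasing and uniformly continuous on $[0,\infty)$. So the loss at $q_{nt}$ is at least $w(U_n-Vt)-o(1)$, with a nonrandom $o(1)$. Let $E$ denote expectation over the randomization and a sample from $F_0$. Then (4.5) gives

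$$\limsup_n E\big[w(U_n-Vt)\,p_t(S_n)\big]\le R\qquad\text{for each }t\in\Sigma.\tag{4.6}$$

*Completing the square.* Every centered normal vector $\zeta$ in $\Sigma$ satisfies $Ew(\zeta+y)\ge Ew(\zeta)$ for all $y$. To see this, use principal axes. The coordinates are then independent, each $|\zeta_i+y_i|$ is stochastically at least as large as $|\zeta_i|$, and $w$ is nondecreasing in the absolute value of each coordinate.

Fix $\varepsilon>0$ and let $\gamma$ be the normal law on $\Sigma$ with mean $0$ and covariance $\varepsilon^{-1}I$. For any $z$, the measure $p_t(z)\gamma(dt)$ is a multiple of a normal law with covariance $(V+\varepsilon I)^{-1}$. Let $Z_\varepsilon$ be centered normal with covariance $V(V+\varepsilon I)^{-1}V$. The preceding inequality gives, for all $y,z\in\Sigma$,

$$\int w(y-Vt)\,p_t(z)\,\gamma(dt)\ \ge\ Ew(Z_\varepsilon)\int p_t(z)\,\gamma(dt).\tag{4.7}$$

Substitute $y=U_n$ and $z=S_n$, and take expectations over the event $\|S_n\|<k$:

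$$\int E\big[w(U_n-Vt)\,p_t(S_n);\ \|S_n\|<k\big]\gamma(dt)\ \ge\ Ew(Z_\varepsilon)\int E\big[p_t(S_n);\ \|S_n\|<k\big]\gamma(dt).$$

Both integrands are bounded by a constant times $e^{k\|t\|}$, which is $\gamma$-integrable. Use (4.6) and Fatou's lemma for upper limits on the left, and (4.4) and dominated convergence on the right. The result is

$$R\ \ge\ Ew(Z_\varepsilon)\int E\big[p_t(Z);\ \|Z\|<k\big]\,\gamma(dt).$$

Since $Ep_t(Z)=1$, the integral increases to $1$ as $k\to\infty$. Finally $Z_\varepsilon\Rightarrow Z$ as $\varepsilon\to0$, so $R\ge Ew(Z)=\rho$. Q.E.D.

**Step (iii). Proof of (2.7).** Take $c_n=r_n$. Let $q_n\in N(r_n)$ be any sequence, and put $G_n=G_{nq_n}$. In view of (2.4), it suffices to prove the expansion under $G_n^n$ and to show that the risks at $G_n$ have upper limit at most $\rho$.

Realize the observations as $G_n^{-1}(\omega_i)$, with the $\omega_i$ independent and uniform on $(0,1)$. Let $\alpha_n(u)=n^{-1/2}\sum_{i\le n}(1\{\omega_i\le u\}-u)$. Then $Y_n:=n^{1/2}(\hat F_n-G_n)=\alpha_n\circ G_n$, and the binomial variance formula gives

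$$\begin{aligned}E\|Y_n\|^2&=\int G_n(1-G_n)\,dH=O(1),\\ E\|Y_n-\alpha_n\circ F_0\|^2&\le\int|G_n-F_0|\,dH\to0.\end{aligned}\tag{4.8}$$

Now $\pi(\alpha_n\circ F_0)$ is the sum $S_n$ for the sample $F_0^{-1}(\omega_i)$. Hence $\pi Y_n\Rightarrow Z$.

Put

$$D_n=n^{1/2}(\pi_0\hat F_n-\pi_0G_n)=\pi_n(q_n+Y_n)-\pi_nq_n .$$

The event $\|Y_n\|\le r_n$ has probability tending to 1, and on it $q_n+Y_n\in N(2r_n)$. On this event (4.1) bounds the normalized remainder in (2.7) by $\delta_n$, which proves the expansion. It also gives $\|D_n-\pi Y_n\|\le2\delta_n$, so $D_n\Rightarrow Z$.

The penalty is at most $a$, and it is at most $\delta_n^2$ if $q_n\in\Sigma$. The loss is therefore at most

$$\Lambda_n=l(\|D_n\|^2+a^*+\delta_n^2),$$

and $\Lambda_n\Rightarrow l(\|Z\|^2+a^*)$. For bounded $l$ this finishes the proof.

For unbounded $l$ it remains to show that $E\Lambda_n^2$ stays bounded. Once $\delta_n\le1$, we have $\|D_n\|\le6\|Y_n\|+2$ everywhere. When $\|Y_n\|\le r_n$ this follows from the bound on $\|D_n-\pi Y_n\|$, and when $\|Y_n\|>r_n$ it follows from the first claim of (4.1). So (2.6) gives $\Lambda_n^2\le C\exp(\|Y_n\|^2/m)$ for a constant $C$.

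The binomial bound of Hoeffding, 1963, states that $P(|Y_n(s)|>y)\le2e^{-2y^2}$ for each $s$ and each $y>0$. Together with Jensen's inequality, it yields

$$E\exp(\|Y_n\|^2/m)\le\frac1m\int E\,e^{Y_n(s)^2}H(ds)\le1+\int_0^\infty2e^{-y}\,dy=3 .$$

Thus the $\Lambda_n$ are uniformly integrable for large $n$, and $E\Lambda_n\to\rho$. Q.E.D.

(4.9) **Remark.** *The operator $V$ is nonsingular, so $\|Z\|$ has no atoms.*

To prove this, let $v=\theta\cdot\xi\in\Sigma$. By (2.1), off one $H$-null set, $v$ is the pointwise limit of $(F_{\lambda\theta}-F_0)/\lambda$ along a sequence $\lambda\downarrow0$ and also along a sequence $\lambda\uparrow0$. On an interval where $F_0$ is constant, the first quotients are nondecreasing and the second nonincreasing, so $v$ is constant there. Where $F_0$ is $0$ or $1$ they have opposite signs, so $v=0$. Since $F_0$ has only countably many maximal intervals of constancy, $v=g\circ F_0$ a.e. for a Borel function $g$ with $g(0)=g(1)=0$.

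Suppose $\langle v,Vv\rangle=0$, that is, $\langle v,\psi\rangle=0$ a.s. under $F_0$. Let $\nu$ be the image of $H$ under $F_0$. For Lebesgue almost all $0<u<u'<1$,

$$0=\big\langle v,\ \psi(F_0^{-1}(u))-\psi(F_0^{-1}(u'))\big\rangle=\int_{\{u\le F_0<u'\}}v\,dH=\int_{[u,u')}g\,d\nu .$$

Hence $g=0$ a.e. $(\nu)$, and $v=0$.

## 5. Extensions

Millar's proofs also cover sigma finite $H$ satisfying

$$\int F_0(1-F_0)\,dH<\infty,\tag{5.1}$$

with $N(c)$ narrowed by the requirement $\int|q|\,dH\le c$. In this setting put $a^*=a$ if some cdf $K$ has $K-F_0\in L^1(H)\setminus\Sigma$. Otherwise every admissible $q$ lies in $\Sigma$, and we put $a^*=0$. For finite $H$ this agrees with the earlier definition. A decision at infinite distance from $F_0$ is charged $\sup l$, so it may be replaced by $F_0$ without increasing the loss.

(5.2) **Theorem.** *Assume* (2.1)–(2.3) *and* (5.1), *with* $N(c)$ *and* $a^*$ *as just defined. Then* (2.4) *holds, and* (2.7) *holds for bounded* $l$.

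*Proof.* Proposition (4.1), for the original balls, did not use the finiteness of $H$. If $G-F_0\in L^1(H)$, then also $G-F_0\in L^2(H)$, and

$$\int\|1_{[x,\infty)}-G\|^2\,G(dx)=\int G(1-G)\,dH\le\int F_0(1-F_0)\,dH+\int|G-F_0|\,dH<\infty .$$

So $\psi$ is defined $G$-a.e. and is square integrable, and (4.3) holds for such $G$. Statement (4.4) follows as before. The same display and the narrowing of $N(c)$ give (4.8). Remark (4.9) stands because, by (5.1), $\nu$ is finite on compact subsets of $(0,1)$. Hence Step (iii) applies unchanged to bounded $l$.

In Step (ii), take $K$ from the definition of $a^*$, or $K=F_0$ if there is none. Since $\psi$ may now be unbounded, let $h$ be $\psi1\{\|\psi\|\le j\}$ minus its $F_0$-mean. Let $A$ be the covariance of $h$ under $F_0$, and put $Bt=\int\psi\,\langle t,h\rangle\,dF_0$. Define $Q_{nt}$ and $S_n$ with $h$ in place of $\psi$, and $p_t$ with $A$ in place of $V$.

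Then (4.5) holds with $h$ for $\psi$. It gives $\pi u_{nt}\to Bt$ and, for a constant $C_t$,

$$|u_{nt}|\le C_t\min(F_0,1-F_0)\le2C_tF_0(1-F_0).$$

Thus $q_{nt}$ is $O(b_n)$ in both $L^1(H)$ and $L^2(H)$, and eventually lies in the narrowed neighborhood. Also $S_n$ converges in law to a centered normal vector with covariance $A$. The argument of Step (ii), with $Bt$ for $Vt$, now shows on letting $k\to\infty$ that $R\ge Ew(\zeta)$, where $\zeta$ is centered normal with covariance $B(A+\varepsilon I)^{-1}B^*$. As $j\to\infty$, both $A$ and $B$ tend to $V$. Letting $j\to\infty$ and then $\varepsilon\to0$ gives $R\ge\rho$. Q.E.D.

The further variants that Millar mentions without proof, such as weights $H_\theta$ depending on the parameter, are not treated here.

## References

Anderson, T.W.: The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. Amer. Math. Soc. **6**, 170–176 (1955)

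Duchi, J.: A few notes on contiguity, asymptotics, and local asymptotic normality. Lecture notes, Stanford University (2021)

Efron, B.: Nonparametric standard errors and confidence intervals. Canad. J. Statist. **9**, 139–172 (1981)

Gassiat, E., Stoltz, G.: The van Trees inequality in the spirit of Hájek and Le Cam. arXiv:2402.06431 (2024)

Gill, R.D., Levit, B.Y.: Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. Bernoulli **1**, 59–79 (1995)

Hájek, J.: Local asymptotic minimax and admissibility in estimation. Proc. Sixth Berkeley Symposium **1**, 175–194 (1972)

Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. **58**, 13–30 (1963)

Ibragimov, I.A., Has'minskii, R.Z.: Statistical Estimation: Asymptotic Theory. Springer 1981

Koshevnik, Yu.A., Levit, B.Ya.: On a non-parametric analogue of the information matrix. Theor. Prob. Appl. **21**, 738–753 (1976)

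Le Cam, L.: Limits of experiments. Proc. Sixth Berkeley Symposium **1**, 245–261 (1972)

Le Cam, L., Yang, G.L.: Asymptotics in Statistics: Some Basic Concepts, 2nd ed. Springer 2000

Millar, P.W.: Asymptotic minimax theorems for the sample distribution function. Z. Wahrscheinlichkeitstheorie verw. Gebiete **48**, 233–252 (1979)

Millar, P.W.: Robust estimation via minimum distance methods. Z. Wahrscheinlichkeitstheorie verw. Gebiete **55**, 73–89 (1981)

Millar, P.W.: A general approach to the optimality of minimum distance estimators. Trans. Amer. Math. Soc. **286**, 377–418 (1984)

Pollard, D.: The minimum distance method of testing. Metrika **27**, 43–70 (1980)

Rieder, H.: Robust Asymptotic Statistics. Springer 1994

Stein, C.: Efficient nonparametric testing and estimation. Proc. Third Berkeley Symposium **1**, 187–195 (1956)

van der Vaart, A.W.: Asymptotic Statistics. Cambridge Univ. Press 1998
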